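# Optimal Learning Rates for Every Bounded Kernel Based on Probabilistic Lipschitzness

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairwise Probabilistic Lipschitzness (PL-Pairwise) bounds the probability that two random points are close and differently labeled. Pentina and Ben-David (2018) introduced it as a criterion for multi-task kernel learning and derived guarantees in terms of covering numbers. We determine how far these guarantees can be improved for each bounded kernel, assuming deterministic labels and a PL function that decays at most polynomially. The answer is given by one quantity, $Q(\epsilon)$: the largest number of points that can share mass $\epsilon$ equally and be labeled arbitrarily without violating PL-Pairwise. Up to constant factors, also in $\epsilon$, expected error $\epsilon$ is attainable with $Q(\epsilon)/\epsilon$ random examples or $Q(\epsilon)$ label queries per task, and not with fewer. For polynomial PL, the optimal exponent is obtained from the known one by replacing the covering dimension with a dimension profile from fractal geometry. The known sample bound is optimal on the cube. For some kernels on sparse data it can be improved polynomially, and polynomial rates remain possible where the worst-case error of Nearest Neighbor does not tend to zero. For polynomial PL and enough tasks, the optimal rates are also attained when the kernel is learned from a bounded family of finite pseudodimension, with no assumption on covering numbers.

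## 1. Introduction

A learner that faces many related tasks can use their pooled data to choose a representation. To do so it needs a measure of quality that can be estimated and that predicts how easy the tasks will be. Pentina and Ben-David (2018), henceforth PB, proposed such a measure for kernels. It is the probability $\Phi(\lambda)$, averaged over tasks, that two random points are closer than $\lambda$ and have different labels.

Their guarantees combine this measure with the number $r(\lambda)$ of sets of diameter at most $\lambda$ needed to cover the domain. With $n$ examples per task, the average error of Nearest Neighbor is at most

$$\min_\lambda\left(\frac{r(\lambda)}{ne}+n\Phi(\lambda)\right).\tag{1}$$

If $r(\lambda)\asymp\lambda^{-d}$ and $\Phi(\lambda)\le\lambda^m$ with $m>d$, this gives sample complexity $O(\epsilon^{-(m+d)/(m-d)})$. For $m\le d$ it gives no rate. PB prove a related bound for active learning. They also show how to select a kernel when all candidates have covering numbers of the same order, and name this assumption as a limitation. They give no lower bounds.

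An upper bound that is tight on some domain is not enough for comparing kernels, since it may be loose for one candidate and tight for another. We therefore ask for the optimal rate under *each* kernel. Covering numbers turn out not to determine it. They treat one scale at a time, whereas PL-Pairwise constrains a distribution at all scales together. A large separated set supports a hard problem only if its points are also spread out at the coarser scales.

Our first contribution is a lower bound based on such sets, which we call free, together with a converse. If there is no large free set, a separation argument produces a weight function on distances that certifies this (Section 3). A randomized nearest neighbor rule built on that function matches the lower bound up to a constant factor at every sample size (Section 4). The rule ignores most of its labels, and the ones it needs can be identified in advance. This makes it an optimal active learner as well (Section 5). These results hold on every bounded domain, for PL functions that are regular in the sense of Section 2.

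For $\Phi(\lambda)\le\lambda^m$ and $r(\lambda)\asymp\lambda^{-d}$ we obtain the following exponents of $1/\epsilon$. In the first row $d_m$ is the $m$-dimensional upper box dimension profile, and the exponents are upper limits.

| Domain | Random examples | Label queries |
|---|---|---|
| Any bounded domain | $\frac{m+d_m}{m-d_m}$ | $\frac{2d_m}{m-d_m}$ |
| $[0,1]^d$, $m>d$ | $\frac{m+d}{m-d}$ | $\frac{2d}{m-d}$ |
| $[0,1]^d$, $m\le d$ | $\infty$ | $\infty$ |
| Sets of at most $k$ features with power-law weights, any $m>0$ | $2(1+\frac d{km})^k-1$ | $2(1+\frac d{km})^k-2$ |

Our second contribution concerns kernel learning under polynomial PL. We show that a kernel can be selected so as to attain these rates, up to an overhead that is shared among the tasks. The candidates may have entirely different geometries.

**Related work.** Earlier versions of Probabilistic Lipschitzness were used to analyze passive learning (Urner et al., 2011; Kushagra and Ben-David, 2015) and cluster-based active learning (Urner et al., 2013; Kpotufe et al., 2015). Classification in metric spaces has been studied under margin and smoothness conditions (Gottlieb et al., 2014; Chaudhuri and Dasgupta, 2014; Kontorovich et al., 2016; Ashlagi et al., 2026). Bounds in terms of cut size are known for label prediction on a fixed graph (Cesa-Bianchi et al., 2010). For PL-Pairwise, the best published guarantees we know of are those of PB.

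Dimension profiles were introduced by Falconer and Howroyd (1997) and Howroyd (2001), the latter through constrained packings, to describe typical projections of fractals. We use the definition by capacities due to Falconer (2021). Capacity is also the maximum diversity of Leinster and Meckes (2016). Inequality (6) below follows from their theorem and is a weighted form of the Caro–Wei bound (see Alon and Spencer, 2016). Our rule randomizes inverse distance weighting (Shepard, 1968; Devroye et al., 1998) by an exponential race, as in Li and El Gamal (2018). The lower bound uses the random labeling argument of Ehrenfeucht et al. (1989). What is new is the equivalence between free sets, capacity and learning rates under PL-Pairwise, and its consequences.

## 2. Probabilistic Lipschitzness and free sets

Let $(\mathcal X,\rho)$ be a separable pseudometric space of diameter $\Delta\in(0,\infty)$. The main example is $\rho(x,x')=\|x-x'\|_K$ for a bounded kernel $K$. A task is a distribution $D$ on $\mathcal X$ with a labeling function $l:\mathcal X\to\{0,1\}$. The *average error* of a learner on $T$ tasks is its misclassification probability, averaged over the tasks, the data and its own randomness. We assume measurability throughout.

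We call $\phi$ *$m$-regular*, for $m>0$, if it is an increasing bijection of $[0,\infty)$ and $\phi(u\lambda)\le u^m\phi(\lambda)$ for all $u\ge1$ and $\lambda\geq0$. An example is $\phi(\lambda)=\lambda^m$. From now on $\phi$ is $m$-regular and known to the learner, and $C$ denotes constants that depend only on $m$.

**Definition 1 (PL-Pairwise (PB))** *Tasks $\langle D_1,l_1\rangle,\dots,\langle D_T,l_T\rangle$ satisfy $\phi$-PL-Pairwise if for all $\lambda>0$:*

$$\Phi(\lambda):=\frac1T\sum_{t=1}^T\Pr_{x,x'\sim D_t}[l_t(x)\ne l_t(x')\wedge\rho(x,x')<\lambda]\le\phi(\lambda).$$

This condition can hold regardless of the labels, simply because close pairs are rare. The next definition measures how much room that leaves. For a finite set $F\subset\mathcal X$, let $P_F(\lambda)$ be the number of ordered pairs of distinct points of $F$ at distance less than $\lambda$.

**Definition 2 (Free sets)** *A finite set $F\subset\mathcal X$ is $\epsilon$-free if for all $\lambda>0$:*

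$$\epsilon^2P_F(\lambda)\le|F|^2\phi(\lambda).$$

*Let $Q(\epsilon)$ be the supremum of the sizes of $\epsilon$-free sets, and let*

$$\epsilon_n=\sup\{\epsilon\in(0,1]:Q(\epsilon)\ge n\epsilon\}.$$

The function $Q$ is nonincreasing. Singletons are free, so $\epsilon_n\ge1/n$. We write $Q_K$ and $\epsilon_n(K)$ when the kernel varies.

## 3. Characterizing PL-Pairwise

Free sets limit every learner, even one that knows the kernel and has access to arbitrarily many tasks.

**Theorem 3** *Let $\epsilon\in(0,1]$, $T\ge1$ and $c_*=\min\{1,\phi(\Delta/4)\}/24$. Consider a learner that knows the marginal distributions and either*

- *receives $n\le Q(\epsilon)/\epsilon$ random labeled examples per task, or*
- *adaptively queries labels of arbitrary points, at most $bT$ in expectation, for a finite $b\le Q(\epsilon)/4$.*

*Then there are $T$ tasks, each satisfying $\phi$-PL-Pairwise, on which its average error is at least $c_*\epsilon$.*

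**Proof** Take an $\epsilon$-free set $F$ of size $s$, with $s\ge n\epsilon$ in the first case and $s\ge\max\{1,4b\}$ in the second. Take two points of $\mathcal X$ at distance more than $\Delta/2$. For one of them, $z$, the set $F'=\{x\in F:\rho(x,z)\ge\Delta/4\}$ has at least $s/2$ elements. Put $\eta=8c_*\le1/3$. Let $D$ give mass $\eta\epsilon/s$ to each point of $F'$ and the remaining mass to $z$. Then

$$\Pr_{x,x'\sim D}[x\ne x'\wedge\rho(x,x')<\lambda]\le\eta^2\phi(\lambda)+2\eta[\![\lambda>\Delta/4]\!]\le\left(\tfrac19+\tfrac23\right)\phi(\lambda).$$

Thus every labeling satisfies $\phi$-PL-Pairwise under $D$.

Give all tasks the marginal $D$. Draw their labels on $F'$ independently and uniformly, and set all other labels to $0$. In both cases the learner sees, in expectation, at most half of the $T|F'|$ random labels. Each unseen label is uniform given the learner's observations. Its average error, in expectation over the labels, is therefore at least

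$$\frac12\cdot\frac{\eta\epsilon}s\cdot\frac{|F'|}2\ge c_*\epsilon.$$

Some fixed choice of labels attains this bound. ■

For the converse we turn the absence of large free sets into an object that a learner can use. Let $A=2^{m+1}$. A *weight* is a nonincreasing function $w:[0,\infty)\to(0,1]$ with $w(u)\le Aw(2u)$ for all $u$. Its capacity and its energy on the tasks are

$$\operatorname{Cap}(w)=\Big(\inf_\mu\mathop{\mathbf E}_{x,x'\sim\mu}w(\rho(x,x'))\Big)^{-1},\qquad
\mathcal E(w)=\frac1T\sum_{t=1}^T\mathop{\mathbf E}_{x,x'\sim D_t}w(\rho(x,x'))[\![l_t(x)\ne l_t(x')]\!],$$

where $\mu$ ranges over finitely supported probability measures on $\mathcal X$. These will replace $r(\lambda)$ and $\Phi(\lambda)$ in (1).

For $\epsilon>0$ and an integer $q\ge1$, set $J=\lceil\log_2q\rceil$ and define $\lambda_0<\dots<\lambda_J$ by $\phi(\lambda_j)=2^j\epsilon^2/q$. Let $\mathcal W(\epsilon,q)$ consist of the weights

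$$w(u)=\sum_{j=0}^J\beta_j2^{-j}\min\left\{1,(4\lambda_j/u)^{m+1}\right\},\tag{2}$$

where the $\beta_j$ are positive multiples of $1/(2J+2)$ with sum at most $1$. There are $\binom{2J+2}{J+1}\le16q^2$ such coefficient vectors, and every weight of this form is constant on $[0,4\lambda_0]$.

**Theorem 4** *If $Q(\epsilon)\le q$, there is $w\in\mathcal W(\epsilon,q)$ such that, for all tasks satisfying $\phi$-PL-Pairwise,*

$$\operatorname{Cap}(w)\le2^{13}q,\qquad\mathcal E(w)\le(m+1)4^m\,\frac{\epsilon^2}q.\tag{3}$$

**Proof** Measures $\mu,\nu$ in this proof are finitely supported probability measures. Write $B(x,\lambda)$ for the open ball, $I_\mu(\lambda)=\Pr_{x,x'\sim\mu}[\rho(x,x')<\lambda]$ and $c_0=2^{-12}$.

**Step 1. Every measure is concentrated at some scale.** We claim that for every $\mu$ there is $j\le J$ with

$$I_\mu(2\lambda_j)>a_j:=c_02^j/q.\tag{4}$$

Suppose not. Draw $s=4q$ independent points from $\mu$, and let $Y_j$ count the ordered pairs of distinct indices whose points are closer than $\lambda_j$. For every $x$ we have $\mu(B(x,\lambda_j))^2\le I_\mu(2\lambda_j)\le a_j$. Hence one pair is close with probability at most $a_j$, and two pairs sharing one index are both close with probability at most $a_j^{3/2}$. Disjoint pairs are independent. With $u_j=2^jq$ this gives

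$$\mathbf EY_j\le s^2a_j\le u_j/4,\qquad
\operatorname{Var}Y_j\le2s^2a_j+4s^3a_j^{3/2}=2^{-7}u_j+2^{-10}u_j^{3/2}\le2^{-6}u_j^{3/2}.$$

By Chebyshev's inequality, $\Pr[Y_j>u_j/2]\le2^{-j/2}/4$. These bounds sum to less than $1$, so some outcome has $Y_j\le2^{j-1}q$ for all $j$.

In this outcome, delete every point that belongs to a pair counted by $Y_0$. At most $q/2$ points are deleted. The rest are distinct and form a set $F$ with $|F|>q$. We check that $F$ is $\epsilon$-free:

- for $\lambda\le\lambda_0$, we have $P_F(\lambda)=0$;
- for $\lambda_{j-1}<\lambda\le\lambda_j$, we have $\epsilon^2P_F(\lambda)\le\epsilon^22^{j-1}q=q^2\phi(\lambda_{j-1})\le|F|^2\phi(\lambda)$;
- for $\lambda>\lambda_J$, we have $\phi(\lambda)\ge\epsilon^2$ and $P_F(\lambda)\le|F|^2$.

This contradicts $Q(\epsilon)\le q$.

**Step 2. Mixtures.** For any $\mu,\nu$ and $\lambda$,

$$\Pr_{x\sim\mu,\,y\sim\nu}[\rho(x,y)<\lambda]\le\tfrac12\left(I_\mu(2\lambda)+I_\nu(2\lambda)\right).\tag{5}$$

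To see this, let $x$ and $y$ be atoms of $\mu$ and $\nu$ with $\rho(x,y)<\lambda$. Then

$$2\le\frac{\mu(B(y,\lambda))}{\nu(B(x,\lambda))}+\frac{\nu(B(x,\lambda))}{\mu(B(y,\lambda))}\le\frac{\mu(B(x,2\lambda))}{\nu(B(x,\lambda))}+\frac{\nu(B(y,2\lambda))}{\mu(B(y,\lambda))}.$$

Multiply by $\mu(x)\nu(y)$ and sum over all such pairs. Summing the first term over $y$ and the second over $x$ cancels the denominators and proves (5). Consequently, every finite mixture $\bar\mu=\sum_i\pi_i\mu_i$ satisfies $I_{\bar\mu}(\lambda)\le\sum_i\pi_iI_{\mu_i}(2\lambda)$.

**Step 3. Separation.** Let $V\subset\mathbb R^{J+1}$ be the convex hull of the vectors

$$v(\mu)=\left(q2^{-j}I_\mu(4\lambda_j)\right)_{j=0}^J.$$

By Step 2, coordinate $j$ of $\sum_i\pi_iv(\mu_i)$ is at least $q2^{-j}I_{\bar\mu}(2\lambda_j)$. By Step 1 this exceeds $c_0$ for some $j$. So $V$ is disjoint from the convex set $U=(-\infty,c_0]^{J+1}$, and there is $\alpha\ne0$ with $\inf_{v\in V}\langle\alpha,v\rangle\ge\sup_{u\in U}\langle\alpha,u\rangle$. The supremum is finite, so $\alpha$ is nonnegative. Normalizing $\sum_j\alpha_j=1$, we obtain

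$$\sum_j\alpha_j2^{-j}I_\mu(4\lambda_j)\ge c_0/q\quad\text{for all }\mu.$$

**Step 4. Construction of the weight.** In (2) take $\beta_j=(\lfloor(J+1)\alpha_j\rfloor+1)/(2J+2)$. These numbers sum to at most $1$ and satisfy $\beta_j\ge\alpha_j/2$. Since $w(u)\ge\sum_j\beta_j2^{-j}[\![u<4\lambda_j]\!]$, Step 3 gives $\operatorname{Cap}(w)\le2q/c_0=2^{13}q$.

For the energy, write $\min\{1,(a/u)^{m+1}\}=\int_0^1[\![u<a\tau^{-1/(m+1)}]\!]\,d\tau$. By regularity, the energy of this function is

$$\int_0^1\Phi\big(a\tau^{-1/(m+1)}\big)\,d\tau\le\phi(a)\int_0^1\tau^{-m/(m+1)}d\tau=(m+1)\phi(a).$$

Apply this with $a=4\lambda_j$, use $\phi(4\lambda_j)\le4^m2^j\epsilon^2/q$, and sum over $j$. ■

## 4. Application to Nearest Neighbor rules

Given a weight $w$ and a labeled sample $x_1,\dots,x_n$, draw independent standard exponential variables $\xi_1,\dots,\xi_n$. The rule $NN_w$ assigns to $x$ the label of the point $x_i$ that minimizes

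$$\xi_i/w(\rho(x,x_i)),$$

with ties broken by index. The same variables are used for all $x$. For a fixed $x$, index $i$ wins with probability proportional to $w(\rho(x,x_i))$. We run the rule on each task separately.

Let $R(n,T)$ be the minimax average error with $n$ examples per task, over all collections of $T$ tasks satisfying $\phi$-PL-Pairwise.

**Theorem 5** *For every weight $w$, the average error of $NN_w$ is at most*

$$\frac{\operatorname{Cap}(w)}n+\sqrt{\operatorname{Cap}(w)\,\mathcal E(w)}.$$

*Moreover, for all $n,T\ge1$:*

$$c_*\epsilon_n\le R(n,T)\le C\epsilon_n.$$

**Proof** For labeled points $x_1,\dots,x_N$, possibly with repetitions, put

$$W_{ij}=w(\rho(x_i,x_j)),\qquad g_i=\sum_{j\ne i}W_{ij},\qquad c_i=\sum_jW_{ij}[\![l(x_i)\ne l(x_j)]\!]\le g_i.$$

Let $a_i=1/(1+g_i)$ and $S=\sum_ia_i$. Apply the definition of capacity to the measure with masses $a_i/S$, and use $a_ia_j\le(a_i^2+a_j^2)/2$:

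$$\frac{S^2}{\operatorname{Cap}(w)}\le\sum_{i,j}a_ia_jW_{ij}\le\sum_ia_i^2(1+g_i)=S.$$

Therefore

$$\sum_i\frac1{1+g_i}\le\operatorname{Cap}(w).\tag{6}$$

The ratio $c_i/(1+g_i)$ is at most $1$, and hence at most its square root. By (6) and the Cauchy–Schwarz inequality,

$$\sum_i\frac{1+c_i}{1+g_i}\le\operatorname{Cap}(w)+\sqrt{\operatorname{Cap}(w)\sum_ic_i}.\tag{7}$$

Now draw $N=n+1$ points from task $t$. Trained on all but $x_i$, the rule errs on $x_i$ with probability $c_i/g_i\le(1+c_i)/(1+g_i)$. Also $\mathbf E\sum_ic_i=n(n+1)\mathcal E_t(w)$, where $\mathcal E_t$ is the energy on task $t$. By exchangeability, (7) and Jensen's inequality, the error on this task is at most $\operatorname{Cap}(w)/n+\sqrt{\operatorname{Cap}(w)\mathcal E_t(w)}$. Averaging over $t$ and using concavity proves the first claim. In particular, with the weight of Theorem 4,

$$Q(\epsilon)\le q\quad\Longrightarrow\quad\text{average error}\le C(q/n+\epsilon).\tag{8}$$

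The lower bound on $R(n,T)$ follows from Theorem 3. The upper bound is trivial if $\epsilon_n=1$. Otherwise choose

$$q=\lfloor n\epsilon_n\rfloor+1\le n,\qquad\epsilon=q/n.\tag{9}$$

Then $\epsilon_n<\epsilon\le2\epsilon_n$. Hence $Q(\epsilon)<n\epsilon=q$, and (8) applies. ■

**Polynomial Lipschitzness** For the rest of this section let $\phi(\lambda)=\lambda^m$. By Theorem 5, if $Q(\epsilon)\asymp\epsilon^{-\alpha}$ as $\epsilon\to0$, the optimal sample complexity is of order $\epsilon^{-1-\alpha}$.

Besides the cube, we consider a simple model of sparse data. Let $\mathcal X_{k,d}$ consist of the sets of at most $k$ positive integers, with the weighted intersection kernel

$$K(S,S')=\sum_{j\in S\cap S'}j^{-2k/d}.$$

One can think of short documents over an infinite vocabulary whose words have decreasing weights. The next two theorems are proved in Appendices B.1 and B.2. Their implied constants may depend on $m$ and the domain.

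**Theorem 6** *Let $\phi(\lambda)=\lambda^m$ and $d>0$.*

1. *If $r(\lambda)=\Omega(\lambda^{-d})$, then $Q(\epsilon)=\Omega(\epsilon^{-2d/m})$. If $r(\lambda)=O(\lambda^{-d})$ and $m>d$, then $Q(\epsilon)=O(\epsilon^{-2d/(m-d)})$.*
2. *On the Euclidean cube $[0,1]^d$, $Q(\epsilon)\asymp\epsilon^{-2d/(m-d)}$ if $m>d$. If $m\le d$, then $Q(\epsilon)=\infty$ for $\epsilon\le3^{-d/2}$.*
3. *On $\mathcal X_{k,d}$, $r(\lambda)\asymp\lambda^{-d}$, and for every $m>0$:*
$$Q(\epsilon)\asymp\epsilon^{-2\left((1+\frac d{km})^k-1\right)}.$$

Thus (1) cannot be improved on the cube, where the condition $m>d$ is necessary. No domain with $r(\lambda)\asymp\lambda^{-d}$ allows a sample exponent below $1+2d/m$, and $\mathcal X_{1,d}$ attains that value. The domains $\mathcal X_{k,d}$, $k\geq1$, have covering numbers of the same order and pairwise different rates.

The theorem also bears on the conditional version of PL, which bounds $\Pr[l(x)\ne l(x')\mid\rho(x,x')<\lambda]$. The hard tasks of Theorem 3 have an atom of mass at least $2/3$, so for them this probability is at most $\frac94\lambda^m$. The bound that PB quote from Kushagra and Ben-David (2015) as their Theorem 15 would make the error of Nearest Neighbor on such tasks vanish uniformly on the cube, for every $m>0$. By part 2 it cannot hold in the form quoted.

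For a general domain, let $w_\delta(u)=\min\{1,(\delta/u)^m\}$. Following the Euclidean definition of Falconer (2021), the upper box dimension profile is

$$d_m=\limsup_{\delta\to0}\frac{\log\operatorname{Cap}(w_\delta)}{\log(1/\delta)}\in[0,m].$$

**Theorem 7** *For $\phi(\lambda)=\lambda^m$ and every bounded domain:*

$$\limsup_{\epsilon\to0}\frac{\log Q(\epsilon)}{\log(1/\epsilon)}=\frac{2d_m}{m-d_m},$$

*where the right side is infinite if $d_m=m$.*

The optimal sample exponent, as an upper limit, is therefore $(m+d_m)/(m-d_m)$. This is the formula of PB with $d_m$ in place of $d$. For a bounded Borel set in $\mathbb R^D$ and an integer $m<D$, the number $d_m$ is the upper box dimension of almost every $m$-dimensional orthogonal projection (Falconer, 2021, Theorem 1.1). In that case the difficulty of learning is set by the size of a typical $m$-dimensional projection of the domain.

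It remains to ask whether the gap lies in the analysis of Nearest Neighbor or in the rule itself. The answer depends on the feature space (the proof is in Appendix B.3).

**Theorem 8** *Consider the ordinary Nearest Neighbor rule on tasks satisfying $\phi$-PL-Pairwise with $\phi(\lambda)=\lambda^m$.*

1. *On every bounded subset of Euclidean $\mathbb R^D$, its average error is at most $C3^{D/2}\epsilon_n$.*
2. *On $\mathcal X_{1,d}$, its worst-case average error is of order $\min\{1,n^{-(m-d)/(m+d)}\}$, whereas $R(n,T)\asymp n^{-m/(m+2d)}$.*

In a fixed finite dimension Nearest Neighbor is thus rate optimal on every domain, even where (1) is loose. In infinite dimension (1) can be tight for Nearest Neighbor and polynomially worse than the optimum.

### 4.1. Selecting a kernel for passive learning

Let $\mathcal K$ be a family of kernels with $K(x,x)\le B^2$ and pseudodimension at most $p$, where $p\ge1$. Let $n\ge2$ and $N=\lfloor n/2\rfloor$. For $K\in\mathcal K$ and $w\in\bigcup_{q\le n}\mathcal W(q/n,q)$, use the first $N$ examples of task $t$ to define

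$$f_{K,w}(t,x,y)=\frac{\sum_{i\le N}w(\|x-x_i^t\|_K)[\![l_t(x_i^t)\ne y]\!]}{\sum_{i\le N}w(\|x-x_i^t\|_K)}.\tag{10}$$

This is the probability that $NN_w$ errs on $(x,y)$. Select $(\hat K,\hat w)$ minimizing, to within $1$, the sum of this loss over the next $N$ examples of all tasks. Output the corresponding rules $NN_{\hat w}$.

**Theorem 9** *Let $\phi(\lambda)=\lambda^m$. For every $K\in\mathcal K$ under which the tasks satisfy $\phi$-PL-Pairwise, the average error of this learner is at most*

$$C\left(\epsilon_n(K)+\frac{p\log(Tn(B+2))}{Tn}\right).$$

The proof is in Appendix B.4. The learner uses no covering numbers or capacities.

By Theorem 5, the first term is necessary even when $K$ is known. The second is necessary for some families, up to the logarithm. Take the $2^p$ kernels $h(x)h(x')$, where $h$ ranges over the binary functions on $p\ge2$ points. Identical tasks labeled by $h$ satisfy PL-Pairwise under the corresponding kernel, which has $\epsilon_n\le2/n$. Learning them amounts to learning an arbitrary $h$ from $Tn$ examples, and this has worst-case error $\Omega(\min\{1,p/(Tn)\})$ (Ehrenfeucht et al., 1989).

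When $r(\lambda)\asymp\lambda^{-d}$ and $m>d$, PB use $\tilde O(1/\epsilon)$ tasks to recover the rate $n^{-(m-d)/(m+d)}$. For fixed $p$ and $B$, Theorem 9 attains that rate with a single task.

## 5. Application in active learning

Given an unlabeled sample $x_1,\dots,x_n$, draw the variables $\xi_i$ and request the label of $x_i$ only if

$$\xi_j\ge\xi_iW_{ij}/A\quad\text{for all }j\ne i.\tag{11}$$

All requests are made in one batch, before any label is seen.

**Theorem 10** *The labels requested by (11) determine $NN_w$ on all of $\mathcal X$, and their expected number is at most $A\operatorname{Cap}(w)$.*

*Consequently, suppose that $Q(\epsilon)<\infty$, that the tasks satisfy $\phi$-PL-Pairwise, and that each has $n\ge Q(\epsilon)/\epsilon$ unlabeled examples. Then at most $2^{m+14}Q(\epsilon)$ expected queries per task suffice for average error $C\epsilon$. The expected fraction of mislabeled sample points is also at most $C\epsilon$.*

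**Proof** For any $x$, one of $\rho(x,x_i)$ and $\rho(x_i,x_j)$ is at least $\rho(x,x_j)/2$. Since $w\le1$,

$$w(\rho(x,x_i))\,W_{ij}\le w(\rho(x,x_j)/2)\le A\,w(\rho(x,x_j)).$$

If index $i$ wins at $x$, then for every $j$,

$$\xi_j\ge\xi_i\frac{w(\rho(x,x_j))}{w(\rho(x,x_i))}\ge\xi_iW_{ij}/A.$$

So the label of $x_i$ has been requested.

Given $\xi_i$, condition (11) has probability $e^{-\xi_ig_i/A}$. Its overall probability is $A/(A+g_i)\le A/(1+g_i)$, and (6) bounds the sum of these by $A\operatorname{Cap}(w)$.

Now take the weight of Theorem 4 with $q=Q(\epsilon)$. The error bound is (8). The sample point $x_i$ is mislabeled with probability $c_i/(w(0)+g_i)\le(1+c_i)/(1+g_i)$, so the last claim follows from (7) and (3). ■

Together with Theorem 3, this identifies $Q(\epsilon)$ as the label complexity, up to constant factors in its value and in $\epsilon$. In this sense active learning saves a factor of $1/\epsilon$ on every domain with finite $Q$. Adaptive queries and knowledge of the marginals bring no further worst-case gain.

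For comparison, suppose that $\phi(\lambda)=\lambda^m$ and that the domain has a hierarchical partition with tree-growth rate $\kappa$, so that $r(\lambda)=O(\lambda^{-\kappa})$. PB label a sample of size $\tilde O(\epsilon^{-2})$ with $\tilde O(\epsilon^{-(m+4\kappa)/(m+\kappa)})$ queries, which is a saving when $m>2\kappa$. Theorems 6 and 10 give $O(\epsilon^{-2\kappa/(m-\kappa)})$ queries. This exponent is smaller for every $m>2\kappa$, and it tends to $0$ rather than $1$ as $m$ grows. The two guarantees differ in one respect. Their labeling is accurate with high probability even if PL fails, while ours is accurate in expectation and relies on PL.

### 5.1. Selecting a kernel for active learning

The method of Section 4.1 needs many labels per task. For active learning we instead follow PB and estimate a pairwise quantity. Let $\mathcal K$ be as before, and fix $\epsilon\in(0,1]$ and an integer $q\geq1$. Split $n\ge2$ labeled examples of each task into $\lfloor n/2\rfloor$ disjoint pairs. Among all $K\in\mathcal K$ and $w\in\mathcal W(\epsilon,q)$ with $\operatorname{Cap}_K(w)\le2^{13}q$, select $(\hat K,\hat w)$ minimizing, to within $1$,

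$$\sum_{\text{pairs}}w(\|x-x'\|_K)[\![y\ne y']\!].\tag{12}$$

Then run (11) on $\lceil q/\epsilon\rceil$ fresh unlabeled examples of each task.

**Theorem 11** *Let $\phi(\lambda)=\lambda^m$. Suppose that the tasks satisfy $\phi$-PL-Pairwise under some $K^*\in\mathcal K$ with $Q_{K^*}(\epsilon)\le q$. Then this procedure uses at most $n+2^{m+14}q$ labels per task in expectation, and its average error is at most*

$$C\left(\epsilon+\sqrt{\frac{qp\log(Tnq(B+2)/\epsilon)}{Tn}}\right).$$

The proof is in Appendix C. Take $q=Q_{K^*}(\epsilon)$, $n=2$ and $T$ of order $pq/\epsilon^2$ times a logarithmic factor. The learner then attains the optimal label complexity of $K^*$, including the labels spent on selection.

## 6. Conclusion

For deterministic labels and a regular PL function, free sets determine what PL-Pairwise guarantees under a given bounded kernel. They give matching lower and upper bounds for passive and active learning, and show that covering numbers do not determine the rates. For polynomial PL they also lead to kernel selection without a common covering assumption.

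Several questions remain. Our upper bounds do not cover the exponential function $\phi(\lambda)=e^{-1/\lambda}$, which is not regular. We have not shown that the number of tasks in Theorem 11 is optimal. Finally, $NN_w$ is easy to run once $w$ is given, but we have not addressed the cost of computing capacities or of searching a kernel family.

## Appendix A. Supplementary results

The first lemma adapts the kernel covering bound of Srebro and Ben-David (2006). The second is a standard symmetrization argument.

**Lemma 12** *Let $\mathcal K$ be as in Section 4.1 and $\delta>0$. For any $H$ points, $\mathcal K$ can be split into at most $\big(2H^2(1+8B^2/\delta^2)\big)^p$ classes with the following property. If $K$ and $K'$ are in the same class, then*

$$w(\|x-x'\|_K)\le A\,w(\|x-x'\|_{K'})$$

*for all pairs of these points and all weights $w$ that are constant on $[0,4\delta]$.*

**Proof** Compare each kernel value on these points with thresholds spaced $\delta^2/4$ apart in $[-B^2,B^2]$. There are at most $G=H^2(1+8B^2/\delta^2)$ comparisons, so Sauer's lemma allows at most $(2G)^p$ patterns of outcomes. Kernels with the same pattern differ by at most $\delta^2/4$ on every pair. Their squared distances differ by at most $\delta^2$, so their distances $u,u'$ differ by at most $\delta$. If $u'\le4\delta$, then $w(u)\le w(0)=w(u')$. Otherwise $u\ge u'/2$, and $w(u)\le Aw(u')$. ■

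**Lemma 13** *Let $Z_1,\dots,Z_M$ be independent, and let $(Z_i')$ be an independent copy. Let $\mathcal F$ be a class of $[0,1]$-valued functions and $L\geq1$. Suppose that on any $2M$ points $\mathcal F$ splits into at most $\mathcal N$ classes, within each of which $f\le Lf'$ at these points for all $f,f'$. If $\hat f$ minimizes $\sum_if(Z_i)$ to within $1$, then*

$$\mathbf E\sum_i\hat f(Z_i')\le2L^2\Big(1+\inf_{f\in\mathcal F}\mathbf E\sum_if(Z_i)\Big)+3L\log\mathcal N.$$

**Proof** Condition on the unordered pairs $\{Z_i,Z_i'\}$ and choose a representative $\tilde f$ of each class. For $f$ in the class of $\tilde f$,

$$\sum_i\big(f(Z_i')-2L^2f(Z_i)\big)\le L\,X_{\tilde f},\qquad X_{\tilde f}=\sum_i\big(\tilde f(Z_i')-2\tilde f(Z_i)\big).$$

For $u,v\in[0,1]$ we have $\frac12(e^{(u-2v)/3}+e^{(v-2u)/3})\le1$, because the left side is convex and the inequality holds at the four corners. The orders within the pairs are independent and uniform, so $\mathbf Ee^{X_{\tilde f}/3}\le1$. By Jensen's inequality, $\mathbf E\max_{\tilde f}X_{\tilde f}\le3\log\mathcal N$. Apply the display to $\hat f$ and use its near minimality. ■

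## Appendix B. Nearest Neighbor rules

### B.1. Proof of Theorem 6

**General bounds.** If $\lambda^m=\epsilon^2$, every finite set with pairwise distances at least $\lambda$ is $\epsilon$-free. Either such sets are arbitrarily large, or a maximal one gives a cover by sets of diameter at most $2\lambda$. Hence $Q(\epsilon)\ge r(2\epsilon^{2/m})$.

Conversely, let $F$ be $\epsilon$-free of size $s$. Partition it according to a cover by $r(\lambda)$ sets. The Cauchy–Schwarz inequality gives $P_F(\lambda')\ge s^2/r(\lambda)-s$ for all $\lambda'>\lambda$. Thus $1/r(\lambda)-1/s\le\lambda^m/\epsilon^2$, and $s\le2r(\lambda)$ whenever $r(\lambda)\lambda^m\le\epsilon^2/2$. Take $\lambda$ to be a small constant times $\epsilon^{2/(m-d)}$.

**The cube.** Let $\epsilon\le1$, let $1/h$ be an integer and let $F=\{h,2h,\dots,1\}^d$. Then $P_F(\lambda)=0$ for $\lambda\le h$, and $P_F(\lambda)\le|F|^2(3\lambda)^d$ for $\lambda>h$. The freeness condition is automatic for $\lambda>1$. So $F$ is $\epsilon$-free if $3^d\epsilon^2\le\min\{1,h^{m-d}\}$. For $m>d$ we can take $h\asymp\epsilon^{2/(m-d)}$, which matches part 1. For $m\le d$ and $\epsilon\le3^{-d/2}$, every $h$ is allowed.

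**Sparse sets.** Put $a=k/d$. Grouping sets by their intersection with $\{1,\dots,L\}$ gives at most $(L+1)^k$ groups of diameter at most $\sqrt{2k}L^{-a}$. The $k$-element subsets of $\{1,\dots,L\}$ are at least $L^{-a}$ apart. Hence $r(\lambda)\asymp\lambda^{-k/a}=\lambda^{-d}$.

For $\epsilon\le1$ and $i=1,\dots,k$, define

$$\Pi_0=1,\qquad L_i=\left\lceil(\Pi_{i-1}/\epsilon^2)^{1/(am)}\right\rceil,\qquad\Pi_i=\Pi_{i-1}L_i.$$

The $L_i$ are nondecreasing. With $\theta=1+1/(am)=1+d/(km)$ we have $\Pi_i/\epsilon^2\asymp(\Pi_{i-1}/\epsilon^2)^\theta$, and therefore $\Pi_k\asymp\epsilon^{-2(\theta^k-1)}$. It suffices to show that

$$Q\big((2k)^{-am/2}\epsilon\big)\ge\Pi_k,\qquad Q(b\epsilon)\le2(k+1)\Pi_k\quad\text{for }b=2k(2k)^{m/4}.$$

For the first inequality, cut the positive integers into consecutive blocks of sizes $L_1,\dots,L_k$. Let $F$ consist of the $\Pi_k$ sets with one element in each block. Two of them that differ in block $i$ are at least $(kL_i)^{-a}$ apart. Given $\lambda$, let $i$ be the first index with $(kL_i)^{-a}<\lambda$. If there is none, $P_F(\lambda)=0$. Otherwise, sets closer than $\lambda$ agree in the first $i-1$ blocks, and

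$$\frac{\epsilon^2P_F(\lambda)}{|F|^2}\le\frac{\epsilon^2}{\Pi_{i-1}}\le(2/L_i)^{am}\le(2k)^{am}\lambda^m.$$

For the second inequality, let $F$ be $b\epsilon$-free of size $s$. List the elements of each member in increasing order $j_1,j_2,\dots$, padded with $\infty$ to length $k$. Its type is the first $i$ with $j_i>L_i$, or $k+1$ if there is none. Let $s_i$ count the members of type $i$. Clearly $s_{k+1}\le\Pi_k$.

Members of type $i\le k$ have at most $\Pi_{i-1}$ prefixes $(j_1,\dots,j_{i-1})$. Two with the same prefix are closer than $\sqrt{2k}L_i^{-a}$. By the Cauchy–Schwarz inequality and freeness,

$$\frac{s_i^2}{\Pi_{i-1}}-s_i\le\frac{s^2(2k)^{m/2}L_i^{-am}}{b^2\epsilon^2}\le\frac{s^2}{4k^2\Pi_{i-1}}.$$

So $s_i\le\Pi_{i-1}+s/(2k)$. Summing over the types gives $s\le(k+1)\Pi_k+s/2$. ■

### B.2. Proof of Theorem 7

Denote the upper limit in the theorem by $\alpha\in[0,\infty]$. We show that $d_m=m\alpha/(2+\alpha)$, read as $m$ when $\alpha=\infty$. Note that $0\le d_m\le m$, since $\min\{1,(\delta/\Delta)^m\}\le w_\delta\le1$ on $[0,\Delta]$.

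Let $\alpha'>\alpha$. For all small $\epsilon$, the integer $q=\lceil\epsilon^{-\alpha'}\rceil$ is at least $Q(\epsilon)$. In the notation of Theorem 4, $\lambda_j^m=2^j\lambda_0^m$, so $w_{\lambda_0}\ge2^{-m-j}$ on $[0,2\lambda_j]$. By (4), $\operatorname{Cap}(w_{\lambda_0})\le2^{m+12}q$. The same bound holds for $w_\delta$ with $\delta=\epsilon^{(2+\alpha')/m}\ge\lambda_0$. Hence $d_m\le m\alpha'/(2+\alpha')$.

Now let $0<\alpha'<\alpha$. Along a sequence $\epsilon\to0$ there are $\epsilon$-free sets $F$ of size $s\ge\epsilon^{-\alpha'}$. Put $\delta^m=\epsilon^2/s$ and let $\mu$ be uniform on $F$. Then

$$\mathop{\mathbf E}_{x,x'\sim\mu}w_\delta(\rho(x,x'))=\frac1s+\int_0^1\frac{P_F(\delta\tau^{-1/m})}{s^2}d\tau\le\frac1s+\int_0^1\min\left\{1,\frac1{s\tau}\right\}d\tau=\frac{2+\log s}s.$$

So $\operatorname{Cap}(w_\delta)\ge s/(2+\log s)$, while $m\log(1/\delta)\le(1+2/\alpha')\log s$. Hence $d_m\ge m\alpha'/(2+\alpha')$. Let $\alpha'\to\alpha$ in both bounds. ■

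### B.3. Proof of Theorem 8

**Finite dimension.** Assume $\epsilon_n<1$ and take the weight of Theorem 4 for the parameters (9). It is used only in the analysis. Draw $n+1$ points from a task and keep the notation of the proof of Theorem 5. Let $i'$ be the index of the nearest neighbor of $x_i$ among the other points, and let $M=\{i:l(x_i)\ne l(x_{i'})\}$.

We use the cone argument of Stone (1977). If distinct $i_1,i_2\in M$ have $i_1'=i_2'=j$, then both points differ from $x_j$, and neither is closer to the other than to $x_j$. They therefore subtend an angle of at least $60^\circ$ at $x_j$. A volume bound shows that at most $3^D$ indices $i\in M$ share the same $i'$.

Let $i,j\in M$ be distinct. If their labels agree, then $x_{i'}$ and $x_j$ have different labels and $\rho(x_{i'},x_j)\le2\rho(x_i,x_j)$. In that case $W_{ij}\le AW_{i'j}$. Hence $\sum_{j\in M\setminus\{i\}}W_{ij}\le c_i+Ac_{i'}$. Applying the definition of capacity to the empirical measure of $M$ gives

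$$\frac{|M|^2}{\operatorname{Cap}(w)}\le|M|+(1+A3^D)\sum_ic_i.$$

It follows that

$$|M|\le\operatorname{Cap}(w)+\sqrt{(1+A3^D)\operatorname{Cap}(w)\sum_ic_i}.$$

The error on the task is $\mathbf E|M|/(n+1)$. Take expectations, average over tasks and apply (3) and (9).

**The domain $\mathcal X_{1,d}$.** The minimax rate follows from Theorems 5 and 6, and the upper bound for Nearest Neighbor is (1). For the lower bound let $n\ge2$ and

$$\epsilon=\tfrac12\min\{1,n^{-(m-d)/(m+d)}\},\qquad s=\lceil n\epsilon\rceil\le2n\epsilon,\qquad\gamma=4^{-m/d}/2.$$

Give mass $\gamma/n$ and label $1$ to the empty set. Give mass $\epsilon/s$ to each of $\{s+1\},\dots,\{2s\}$ and the remaining mass to $\{1\}$, all with label $0$. Let all tasks equal this one.

We have $\Phi(\lambda)=0$ for $\lambda\le(2s)^{-1/d}$, and PL-Pairwise is automatic for $\lambda>1$. In between, since $\epsilon^{(m+d)/d}n^{(m-d)/d}\le1$,

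$$\Phi(\lambda)\le2\epsilon\gamma/n\le(4n\epsilon)^{-m/d}\le(2s)^{-m/d}\le\lambda^m.$$

A singleton is strictly closer to the empty set than to any other singleton. So each of the $s$ light singletons is misclassified whenever it is absent from the sample and the empty set is present. As $\epsilon/s\le1/n$, this happens with probability at least $(1-e^{-\gamma})/4$. The error is therefore at least $\epsilon(1-e^{-\gamma})/4$. ■

### B.4. Proof of Theorem 9

There are at most $16n^3$ candidate weights, all constant on $[0,4\delta]$ for $\delta=n^{-2/m}$. Condition on the first $N$ examples of every task. Apply Lemma 12 to these examples together with any $2TN$ further points. Within one class of kernels and for a fixed weight, the numerator and denominator of (10) each vary by a factor of at most $A$. Lemma 13 therefore applies with $M=TN$, $L=A^2$ and

$$\log\mathcal N\le Cp\log(Tn(B+2)).$$

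Divide its conclusion by $TN\ge Tn/3$ and remove the conditioning. For each candidate $(K,w)$, the learner's average error is at most $C$ times that of $NN_w$ under $K$ with $N$ examples, plus $Cp\log(Tn(B+2))/(Tn)$.

If $\epsilon_n(K)=1$ there is nothing to prove. Otherwise the weight given by Theorem 4 for the parameters (9) is a candidate. By (8), its average error is at most $C(q/N+\epsilon)\le C\epsilon_n(K)$. ■

## Appendix C. Active learning

### C.1. Proof of Theorem 11

By Theorem 4 there is a feasible pair $(K^*,w^*)$ with $\mathcal E_{K^*}(w^*)\le C\epsilon^2/q$. The $M=T\lfloor n/2\rfloor\ge Tn/3$ pairs of examples in (12) are independent. For fixed $(K,w)$ the expectation of (12) is $M\mathcal E_K(w)$.

There are at most $16q^2$ candidate weights, all constant on $[0,4\delta]$ for $\delta=(\epsilon^2/q)^{1/m}$. Lemmas 12 and 13, with $L=A$, give

$$\mathbf E\,\mathcal E_{\hat K}(\hat w)\le C\left(\frac{\epsilon^2}q+\frac{p\log(Tnq(B+2)/\epsilon)}{Tn}\right).$$

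By construction $\operatorname{Cap}_{\hat K}(\hat w)\le2^{13}q$, so Theorem 10 gives the bound on the number of labels. The unlabeled examples are independent of $(\hat K,\hat w)$. By Theorem 5 and Jensen's inequality, the average error is at most

$$2^{13}\epsilon+\sqrt{2^{13}q\;\mathbf E\,\mathcal E_{\hat K}(\hat w)}.$$

Substituting the previous bound completes the proof. ■
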